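# Separation Ranks of Deep Convolutional Networks through Their Zeros

Claude

*Autonomous unpublished manuscript*

## Abstract

The pooling geometry of a convolutional network governs which regions of the input it can correlate efficiently. For convolutional arithmetic circuits, Cohen and Shashua made this precise through lower and upper bounds on the maximal rank of a matricized coefficient tensor. We give a short proof of both bounds, for all widths and all partitions of the input, with shared weights. The lower bound is read off the zeros of the network. Under suitable first-layer filters and arbitrary positive weights above them, the output on certain test inputs forms a non-singular diagonal matrix of the required size. The upper bound follows from the distributive law. The proof uses no Kronecker products or tensor networks. It applies directly to separation ranks, so the passage through $L^2$ spaces and its integrability assumption are not needed either. The same test inputs give the lower bound for networks with ReLU activation and max pooling.

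## 1 Introduction

Choosing a network architecture amounts to choosing which dependencies in the data will be cheap to represent. This inductive bias is best understood for *convolutional arithmetic circuits*, which are convolutional networks with linear activation and product pooling. Cohen, Sharir and Shashua (2016) identified these models with hierarchical tensor decompositions. Cohen and Shashua (2017) then asked how strongly a deep circuit can correlate the two sides of a partition of its input. Their main theorem shows that the relevant rank can be exponential when the partition splits many first-layer pooling windows, and stays small when the partition follows the pooling hierarchy.

The original proof rewrites the tensor decomposition as a recursion over Kronecker products of matrices, and tracks ranks through that recursion. Subsequent works obtain finer results in related settings, using more machinery. Cohen, Tamari and Shashua (2018) propagate matrix factors through a matricized tree decomposition. Levine et al. (2018) convert the circuit to a tensor network and study cuts and flows in it. Snyman, Fox and Bryant (2021) determine the analogous ranks for Markov models on trees by means of vertex-disjoint paths. Of the proofs of the theorem that we know, the original is the simplest.

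In this paper we observe that the lower bound does not require tracking ranks through the network. It suffices to know where the output vanishes. Let each first-layer channel detect one template patch, and let all later weights be positive. A window holding two different templates is then zero in every channel, and this zero reaches the output. If there is no such window, the output is positive. The network therefore tests whether the two sides of the partition placed the same templates in the windows they share, and its table of values is diagonal. For the upper bound, we multiply out products and count terms.

Sec. 2 fixes notation, and sec. 3 presents the network and compares our argument with earlier ones. Sec. 4 recalls separation rank. The results are stated in sec. 5 and discussed in sec. 6. Complete proofs are in app. A, with that of the main theorem in app. A.3.

## 2 Preliminaries

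We write $[n]:=\{1,\ldots,n\}$, and $\mathbb 1[\cdot]$ for the indicator of a condition. Throughout, $(I,J)$ is a partition of $[N]$, either side of which may be empty. For an $N$-tuple $X$, we denote by $X_I$ and $X_J$ its parts indexed by $I$ and $J$.

A *tensor* $\mathcal A$ is a real array with entries $\mathcal A_{d_1\ldots d_N}$, where $d_i\in[M]$. Its *matricization* $[\![\mathcal A]\!]_{I,J}$ is the same array viewed as a matrix, with rows indexed by $(d_i)_{i\in I}$ and columns by $(d_j)_{j\in J}$. The symbol $\otimes$ stands for the outer product of arrays.

**Fact 1.** *If $g_1,\ldots,g_n$ are linearly independent real functions on a set, there are points $z_1,\ldots,z_n$ for which the matrix $(g_j(z_i))_{i,j}$ is invertible.*

Indeed, the vectors $(g_1(z),\ldots,g_n(z))$ span $\mathbb R^n$, since a non-zero vector orthogonal to all of them would be a linear dependence. Some $n$ of them thus form a basis.

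## 3 Convolutional arithmetic circuits

An input is a tuple $X=(x_1,\ldots,x_N)$ of *patches* from a set $\mathcal X$, where $N=4^L$ and $L\ge1$. Cohen and Shashua (2017) take $\mathcal X=\mathbb R^s$, but we allow any set. Patches are encoded by *representation functions* $f_1,\ldots,f_M:\mathcal X\to\mathbb R$.

**Deep network.** Level $l\in\{0,\ldots,L\}$ of the network has $r_l\geq1$ channels and $N/4^l$ locations. The node in channel $\gamma$ and location $k$ computes

$$
h^{\gamma}_{0,k}(X)=\sum_{d=1}^{M}a^{0,\gamma}_d\,f_d(x_k),
\qquad
h^{\gamma}_{l,k}(X)=\sum_{\alpha=1}^{r_{l-1}}a^{l,\gamma}_\alpha\prod_{t=1}^{4}h^{\alpha}_{l-1,\,4(k-1)+t}(X)\quad(l\ge1).
\tag{1}
$$

The real weights $a^{l,\gamma}_\alpha$ are shared across locations. The outputs are $h_y:=h^y_{L,1}$, and we fix one of them.

A node at level $l$ and location $k$ has receptive field $B_{l,k}:=\{(k-1)4^l+1,\ldots,k4^l\}$. We call the quadruples $B_{1,k}$ *windows*. Multiplying out eq. 1 expresses $h^\gamma_{l,k}$ as a linear combination of the *monomials* $\prod_{i\in B_{l,k}}f_{d_i}(x_i)$. At the output this reads

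$$
h_y(X)=\sum_{d_1,\ldots,d_N=1}^{M}\mathcal A^y_{d_1\ldots d_N}\prod_{i=1}^N f_{d_i}(x_i).
\tag{2}
$$

The *coefficient tensor* $\mathcal A^y$ depends on the weights alone. Explicitly, $\mathcal A^y=\phi^{L,y}$, where $\phi^{0,\gamma}=(a^{0,\gamma}_d)_d$ and $\phi^{l,\gamma}=\sum_\alpha a^{l,\gamma}_\alpha(\phi^{l-1,\alpha})^{\otimes4}$. We will have no use for this last recursion.

Before moving on, we compare our argument with that of Cohen and Shashua (2017). Their lower bound takes four steps:

1. An identity between tensor and Kronecker products turns the recursion for $\phi^{l,\gamma}$ into a matrix recursion over shifted index sets.
2. A case analysis gives the ranks of the first-level matrices.
3. All but one channel per upper level is switched off, which collapses the recursion to a single Kronecker product.
4. Multiplicativity of rank under Kronecker products gives the result.

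Their upper bound relies on steps 1 and 4 as well. A separate argument with orthogonal projections in $L^2$ then carries the bounds over to separation ranks. We replace the four steps by a check of when eq. 1 is zero and when it is positive, and we need no separate argument for separation ranks.

The ingredients we use are not new. From Cohen and Shashua (2017) we keep the indicator filters at level 0 and the shape of the induction for the upper bound. Rank recursions of this kind appear earlier in Raz (2004), and Zhao et al. (2026) run one on separation ranks of probabilistic circuits. Bounding rank through an equality test is classical in communication complexity (see Mehlhorn and Schmidt (1982) for the rank method), and Martens and Medabalimi (2014) applied it to sum-product networks. Positivity of parameters also plays a role in Snyman, Fox and Bryant (2021). Templates, along with fact 1 for continuous functions, appear in Cohen and Shashua (2016). Evaluating on templates is a standard way to bound separation rank from below (see for example Razin, Verbin and Cohen (2023)). Our contribution is to show that the zero pattern of the network yields the full lower bound, without any analysis of the decomposition.

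## 4 Separation rank

A function on $\mathcal X^N$ is *separable* w.r.t. $(I,J)$ if it has the form $g(X_I)\,g'(X_J)$. The *separation rank* $\operatorname{sep}(h;I,J)$, a notion due to Beylkin and Mohlenkamp (2002), is the least number of separable functions that sum to $h$. It measures the correlation that $h$ models between the two sides. With the partition fixed, we abbreviate it to $\operatorname{sep}(h)$.

A product of separable functions is separable. Adding or multiplying out two decompositions therefore gives

$$
\operatorname{sep}(h+h')\le\operatorname{sep}(h)+\operatorname{sep}(h'),
\qquad
\operatorname{sep}(h\,h')\le\operatorname{sep}(h)\operatorname{sep}(h').
\tag{3}
$$

## 5 Correlation analysis

Sec. 5.1 notes that matricization rank is a special case of separation rank, so that one proof serves for both. Sec. 5.2 states the main theorem. Sec. 5.3 applies its test inputs to rectifier networks.

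### 5.1 From matricization rank to separation rank

Cohen and Shashua (2017) reduce separation ranks to matricization ranks. We go in the opposite direction, which is a matter of unfolding definitions.

**Claim 1.** *Let $\mathcal X=[M]$ and $f_d(x)=\mathbb 1[x=d]$. Then $\operatorname{sep}(h_y)=\operatorname{rank}[\![\mathcal A^y]\!]_{I,J}$ for every setting of the weights.*

*Proof.* Given in app. A.1. ∎

The maximal rank is also the typical one. This result of Cohen and Shashua (2017) is not needed for the main theorem, and we include it to show that it too requires no integrability.

**Claim 2.** *For any representation functions, $\operatorname{sep}(h_y)$ equals its maximum over the weights for Lebesgue-almost all weights. The same holds for $\operatorname{rank}[\![\mathcal A^y]\!]_{I,J}$.*

*Proof.* Given in app. A.2. ∎

### 5.2 Deep network

Call a window *split* if it meets both $I$ and $J$, and let $S$ be the number of split windows. Set $c^{0,k}:=1$, and for $l\in[L]$ define

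$$
c^{l,k}:=\min\Big\{M^{\min\{|I\cap B_{l,k}|,\;|J\cap B_{l,k}|\}},\;\; r_{l-1}\prod_{t=1}^4c^{l-1,\,4(k-1)+t}\Big\}.
\tag{4}
$$

**Theorem 1.** *For all $M,r_0,\ldots,r_{L-1}$ and every partition $(I,J)$ of $[N]$,*

$$
\min\{r_0,M\}^S\;\le\;\max_{\text{weights}}\operatorname{rank}[\![\mathcal A^y]\!]_{I,J}\;\le\;c^{L,1}.
$$

*The same bounds hold for the maximum of $\operatorname{sep}(h_y)$, whenever the representation functions are linearly independent. In both cases, the level-0 weights can be fixed so that the lower bound holds for all positive values of the remaining weights.*

*Proof.* Given in app. A.3. ∎

Since $c^{L,1}=\min\{M^{\min\{|I|,|J|\}},\,r_{L-1}\prod_{t=1}^4c^{L-1,t}\}$, the displayed inequalities are exactly theorem 1 of Cohen and Shashua (2017).

The statement on separation ranks is the consequence they derive when the functions $f_d$ and the factors $g,g'$ are square-integrable. Our bounds hold under that convention as well. Restricting the factors cannot lower the separation rank, and the factors produced by our upper bound are linear combinations of monomials.

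Two partitions illustrate the theorem. If $I$ holds the odd indexes, every window is split, and the rank reaches at least $\min\{r_0,M\}^{N/4}$. If $I$ is the first half of $[N]$, then $c^{L-1,t}=1$ for all $t$, and the rank never exceeds $r_{L-1}$. Pooling geometry decides which patches share a window, and hence which spatial partitions behave like the first example and which like the second.

### 5.3 Rectifier network

Our lower bound only runs the network forward on test inputs, so the method is not tied to multilinearity. Consider the *rectifier network* obtained from eq. 1 by replacing the product with a maximum, and applying $\max\{0,\cdot\}$ to every node below level $L$.

**Claim 3.** *If the representation functions are linearly independent, the rectifier network has weights under which $\operatorname{sep}(h_y;I,J)\ge\min\{r_0,M\}^S$ for every partition $(I,J)$. This holds even with patches confined to a suitable set of $\min\{r_0,M\}$ templates.*

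*Proof.* Given in app. A.4. ∎

Cohen and Shashua (2016) use a similar construction for the odd/even partition with size-2 windows. Claim 3 has no counterpart for the upper bound. For example, with $N=4$, $r_0=1$ and $\mathcal X=\{1,2\}$, a rectifier network can compute $\max_i x_i$. This function is not separable w.r.t. any non-trivial partition, whereas $c^{1,1}=1$.

## 6 Discussion

We proved the bounds of Cohen and Shashua (2017) directly from the forward pass of the network. The upper bound counts the terms obtained by multiplying out. The lower bound comes from a single diagonal matrix of network outputs.

The proof also explains why the lower bound involves only $M$, $r_0$ and the first-layer windows. Each split window compares one template supplied by $I$ with one supplied by $J$. The layers above need only report whether all comparisons succeeded, and with positive weights they do so at any width. Our test inputs make no use of further correlation that the upper layers may create. Capturing it is the purpose of the finer analyses cited in sec. 1.

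## Appendix A: Deferred proofs

### A.1 Proof of claim 1

With indicator representation functions, eq. 2 becomes $h_y(d_1,\ldots,d_N)=\mathcal A^y_{d_1\ldots d_N}$. A function on $[M]^N$ is separable exactly when its matricized table of values is a column times a row. The rank of a matrix is the least number of such terms that sum to it. ∎

### A.2 Proof of claim 2

We apply the polynomial argument of Cohen and Shashua (2017) to values of $h_y$. The maximal separation rank $R$ is finite by eq. 2, and we may assume $R\ge1$. Take weights attaining it, and write $h_y=\sum_{\nu=1}^R g_\nu(X_I)g'_\nu(X_J)$. The $g_\nu$ are linearly independent, since otherwise a summand could be eliminated. The same goes for the $g'_\nu$.

By fact 1, there are values $p_1,\ldots,p_R$ of $X_I$ and $q_1,\ldots,q_R$ of $X_J$ for which $(h_y(p_i,q_j))_{i,j}$ is a product of two invertible matrices. With these points held fixed, its determinant is thus a non-zero polynomial in the weights. The zero set of a non-zero real polynomial has Lebesgue measure zero (Caron and Traynor, 2005). Outside that set the matrix has rank $R$. Each separable summand contributes rank at most one, so $\operatorname{sep}(h_y)\ge R$ there. The statement on matricizations follows from claim 1. ∎

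### A.3 Proof of theorem 1

The indicator functions in claim 1 are linearly independent, so it suffices to treat separation ranks.

**Lower bound.** Let $r:=\min\{r_0,M\}$. By fact 1 there are templates $z_1,\ldots,z_M$ with $(f_e(z_d))_{d,e}$ invertible. We can therefore choose the level-0 weights so that

$$
h^\alpha_{0,i}(X)=\mathbb 1[\alpha=d]\qquad\text{whenever }x_i=z_d .
$$

(In the setting of claim 1, simply take $z_d=d$ and $a^{0,\alpha}_d=\mathbb 1[\alpha=d]$.) Give all other weights arbitrary positive values.

Let $u,v\in[r]^S$ have coordinates indexed by the split windows. Define an input $X(u,v)$ as follows. In a split window $k$, the patches indexed by $I$ equal $z_{u_k}$, and those indexed by $J$ equal $z_{v_k}$. All remaining patches equal $z_1$.

- Suppose $u\ne v$. Some window then holds two different templates. No level-0 channel responds to both, so by eq. 1 all level-1 nodes over this window vanish. If all nodes at a location vanish, so do all nodes at its parent location. Hence $h_y(X(u,v))=0$.
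- Suppose $u=v$. Each window then holds four copies of some $z_d$ with $d\le r$, so the level-1 nodes over it equal $a^{1,\gamma}_d>0$. All higher nodes are sums of products of positive numbers. Hence $h_y(X(u,v))>0$.

The matrix $H:=\big(h_y(X(u,v))\big)_{u,v}$ is thus diagonal with rank $r^S$. The patches indexed by $I$ depend only on $u$, and those indexed by $J$ only on $v$. Each separable summand of $h_y$ therefore contributes to $H$ a matrix of rank at most one, and so $\operatorname{sep}(h_y)\ge r^S$.

**Upper bound.** For arbitrary weights, we show $\operatorname{sep}(h^\gamma_{l,k})\le c^{l,k}$ by induction on $l$. A level-0 node depends on a single patch, so it is separable. For $l\ge1$, eq. 1 and 3 give

$$
\operatorname{sep}(h^\gamma_{l,k})\le r_{l-1}\prod_{t=1}^4c^{l-1,\,4(k-1)+t}.
$$

Moreover, grouping the monomials of $h^\gamma_{l,k}$ by their indexes $(d_i)_{i\in I\cap B_{l,k}}$ writes it as a sum of $M^{|I\cap B_{l,k}|}$ separable functions, and likewise with $J$ in place of $I$. The least of these three bounds is $c^{l,k}$, by eq. 4. Taking $l=L$ completes the proof. ∎

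### A.4 Proof of claim 3

Take the level-0 weights and the inputs $X(u,v)$ of app. A.3, and set all other weights to $1$. On these inputs every node is non-negative, so the activations have no effect.

A level-1 node now counts the distinct templates in its window. This count is $2$ for a split window $k$ with $u_k\ne v_k$, and $1$ otherwise. From level 1 onwards all channels coincide, so the output is $C:=r_1\cdots r_{L-1}$ times the largest count (with $C=1$ if $L=1$).

The matrix $H$ therefore holds $C$ on its diagonal and $2C$ elsewhere. It acts as multiplication by $C(2r^S-1)$ on the all-ones vector, and by $-C$ on the orthogonal complement, so it is invertible. As in app. A.3, it follows that $\operatorname{sep}(h_y)\ge r^S$. ∎
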